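# Completing Dependent Lambek Calculus with Extensive Sums: The Constant-Free Laws of Grammars

Claude

*Autonomous unpublished manuscript*

## Abstract

In Dependent Lambek Calculus (Lambekᴰ), linear types denote grammars and linear terms denote parse transformers. The calculus is known to be sound for this reading. We study its completeness on *pure* types, which are built from grammar variables by concatenation, both function types, intersection and union, without constants.

On pure types, Lambekᴰ proves exactly the laws of distributive residuated lattices, and so it misses a pigeonhole law about four strings. One further axiom, which makes sums extensive, closes the gap. Over any alphabet with at least two letters, a pure type is inhabited for all grammars if and only if it is inhabited in the extended calculus, if and only if it is inhabited in every extensive biclosed monoidal category with finite limits. This gives a completeness theorem like Pentus's for all five connectives.

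The categorical statement also covers nonempty inductive types with countably many finitary constructors over finitely many pure types, provided countable sums are extensive. Finally, for terms of pure type in the non-dependent core of the extended calculus, provable equality coincides with equality in the grammar semantics.

## 1 Introduction

A type system for verified parsing should accept only correct programs. Its users also need to know that it will not stand in their way. If every parse of one grammar can be turned into a parse of another, is there a term that does it? If two terms transform parses in the same way, can they be proved equal?

Schaefer, Varner, Azevedo de Amorim and New [17] designed Lambekᴰ as a general framework for verified parsers. They interpret a linear type as a family of sets indexed by strings, and they prove the calculus sound for this interpretation. To write their examples they add three axioms to non-commutative linear type theory. They do not address whether these axioms suffice.

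For the logic underneath Lambekᴰ, this is an old question. Pentus [15] proved that the Lambek calculus derives every law of concatenation and its two residuals. Once union is added, the standard rules become incomplete [10, 14]. Recent work recovers completeness by changing the semantics, so that disjunction no longer means union [13, 18].

We keep the semantics and find the missing principle, which concerns equality of *terms*. It says that any test on parses splits a grammar into the parses on which the test gives each answer. Sums that have this property and are disjoint are called *extensive*. The principle cannot be written as a sequent of the Lambek calculus, but the equalizer types of Lambekᴰ express it directly.

The paper makes three contributions, each concerning types without the constants I, 0, ⊤ or character literals.

- **The strength of Lambekᴰ.** With all three of its axioms, Lambekᴰ inhabits exactly the pure types that are valid in distributive residuated lattices. It is therefore incomplete (Theorem 4.1, Corollary 4.2).
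- **Completeness for existence.** Over at least two letters, Lambekᴰ with extensive sums inhabits every pure law. Indeed, every such law holds in every extensive biclosed monoidal category with finite limits. With countable extensive sums, this categorical statement extends to the inductive types of Section 3.3 (Theorem 5.1, Corollary 5.2).
- **Completeness for equality.** Two terms of pure type in the non-dependent core of the extended calculus are provably equal exactly when they have the same denotation for all grammars (Theorem 6.1).

Section 2 introduces the missing principle through an example, and Section 3 states it formally. Sections 4, 5 and 6 prove the three results. Section 7 discusses related and future work. The metatheory is classical set theory with choice and, as in [17], a universe of small sets. The proofs have not been mechanized.

## 2 Extensive Sums by Example

**A Pigeonhole Law.** Let a, c₀ and c₁ be arbitrary grammars, and think of c₀ and c₁ as colours. Define

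X = a & (a ⊸ (c₀ ⊕ c₁)),  Dᵢ = (cᵢ ⊗ a) & (a ⊗ cᵢ).

A string in X belongs to a, and it acquires a colour when any string of a is appended. Consider the type

PH = X ⊗ X ⊗ X ⊗ X ⊸ ⨁_{i∈{0,1}} ( (Dᵢ ⊗ a) ⊕ (a ⊗ Dᵢ) ⊕ (cᵢ ⊗ cᵢ) ).

Given w₁, w₂, w₃, w₄ in X, each of w₁w₂, w₂w₃ and w₃w₄ has a colour. Two of these three colours agree, and the three ways this can happen give the three summands. So PH is inhabited for all grammars.

**Remembering a Test.** A linear term that computes the colour of w₁w₂ consumes w₂, which it also needs for w₂w₃. Distributivity of & over ⊕ lets it learn the colours and keep the input. But to build its output, the term must run two of the tests again. Nothing in the type of the retained input records that they will give the same answers.

We want instead to split X ⊗ X ⊗ X ⊗ X into eight summands, one for each outcome of the three tests. On a summand where the first two colours are both i, the first three strings lie in a corresponding summand of X ⊗ X ⊗ X. That summand maps to both cᵢ ⊗ a and a ⊗ cᵢ, and hence to Dᵢ. We will see that such splitting is all that Lambekᴰ lacks on pure types.

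## 3 Syntax and Axioms

### 3.1 Pure Types and Laws

Fix a finite nonempty alphabet Σ. Following [17], a *grammar* G assigns a set G(w) of parses to each string w, and a *parse transformer* is a family of functions G(w) → G′(w). These form a category **Gr**. Limits and sums are computed pointwise, and

(G ⊗ G′)(w) = ∐_{uv=w} G(u) × G′(v),

(G ⊸ G′)(w) = ∏_u (G(u) → G′(wu)).

The type B ⟜ A takes its argument on the left. Every definition and argument for ⟜ is the mirror image of the one for ⊸, and we leave it implicit.

Lambekᴰ has these connectives with their βη laws. It also has the unit I, literals, equalizers, inductive linear types, and products & and sums ⨁ indexed by non-linear types. Its three axioms are as follows.

- *Distributivity:* indexed & distributes over indexed ⨁.
- *σ-Disjointness:* the pullback of two distinct injections σᵢ, σⱼ has a map to 0.
- *Read:* String, the Kleene star of the sum of the literals, is isomorphic to ⊤.

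We read its universe rules predicatively, as a set-theoretic semantics requires. Only small types have codes, and the type of strictly positive functors, which mentions the universe of linear types, is not small.

**Definition 3.1.** The *pure types* over variables p are

A, B ::= p | A ⊗ B | A ⊸ B | B ⟜ A | A & B | A ⊕ B.

An assignment of languages L_p ⊆ Σ\* extends to pure types by reading ⊗, &, ⊕ as concatenation, intersection and union, and putting L_{A⊸B} = {w | wL_A ⊆ L_B}. A type C is a *law* if ε ∈ L_C for every assignment.

Thus A ⊸ B is a law when L_A ⊆ L_B always holds. Taking the set of strings that have a parse commutes with all five connectives. So C is a law exactly when every interpretation in **Gr** admits a parse transformer I → C.

In the syntax, each p is a variable ranging over linear types. A *closed term* has no other free variables.

### 3.2 Extensivity

For a non-linearly available function f : ↑(A ⊸ ⨁_{x:X} B x), define the fibre of f at x as an equalizer:

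fib f x = { c : A & B x | f (π₁ c) = σ x (π₂ c) }.

**Axiom 3.2 (Extensivity).** The function ⨁_{x:X} fib f x ⊸ A that returns the first component has an inverse.

The axiom holds in **Gr** because it holds for sets. We write Lambekᴰ⁺ for Lambekᴰ with this axiom added.

The *core* of Lambekᴰ⁺ is its non-dependent part. Its types are built from variables, I, 0, ⊤, the five binary connectives and equalizers. It has the linear term rules and equations for these types, σ-Disjointness for binary sums, and Extensivity for binary and empty sums. It has no literals, inductive types or Read axiom.

**Definition 3.3.** An *extensive Lambek category* is a biclosed monoidal category with finite limits and finite coproducts such that:

1. The pullback of a finite coproduct cocone along any morphism is a coproduct cocone. In particular, an object with a map to 0 is initial.
2. Coproduct injections are monic, and the pullback of two distinct injections is initial.

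It is *countably extensive* if it has countable coproducts with the same properties.

Examples include **Gr** and every topos equipped with a biclosed monoidal structure.

The types of the core, with terms a : A ⊢ e : B up to equality, form another example. The βη laws give the biclosed structure, limits and coproducts. Since fib f x is the pullback of σ x along f, Axiom 3.2 is condition 1. Applied to a projection, it shows that & distributes over ⊕, and injections in a distributive category are monic [6]. The rest of condition 2 follows from σ-Disjointness.

Call a coproduct cocone (Xᵢ → X)_{i∈J} a *decomposition* of X. A morphism between decomposed objects *respects* the decompositions if its restriction to each Xᵢ factors through the i-th summand of its codomain.

**Lemma 3.4.** *In an extensive Lambek category with J finite, or a countably extensive one with J countable:*

1. *If Y is decomposed and g : X → Y, then X has a decomposition that g respects.*
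2. *If Y is decomposed, then the objects X ⊗ Yᵢ ⊗ Z decompose X ⊗ Y ⊗ Z.*
3. *If k : Y → Z and k∘g : X → Z respect given decompositions, then so does g.*

*Proof.* For (1), pull back. For (2), tensoring on either side is a left adjoint. For (3), pull the decomposition of Y back along Xᵢ → Y, obtaining Xᵢ = ⨁ⱼ Xᵢⱼ. When j ≠ i, the map Xᵢⱼ → Z factors through both Zᵢ and Zⱼ, so Xᵢⱼ is initial. Hence Xᵢ ≅ Xᵢᵢ, which maps into Yᵢ. ∎

### 3.3 Inductive Types

**Definition 3.5.** The *ω-pure types* are the well-founded expressions built like pure types, but allowing sums ⨁_{i∈J} Aᵢ over any nonempty countable J, and having only finitely many distinct function types as subformulas. Laws are defined as before.

Consider a countable family of mutually inductive types whose defining expressions use recursive variables, ⊗, binary &, countable sums, and finitely many pure types as constants. Each finite derivation tree τ determines a type A_τ, built from those constants by ⊗ and &.

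In a countably extensive Lambek category, each member of the family is the sum ⨁_τ A_τ over its derivation trees. Indeed, ⊗ and & distribute over countable sums, so these sums form a fixed point. A homomorphism to any algebra is defined, and forced, on each summand by induction on τ.

So every member with at least one derivation tree is ω-pure. Examples are Kleene plus and nonempty context-free grammars without ε-productions, with pure types in place of terminals.

Define the *size* of a type by |p| = 1, by |⨁ᵢ Aᵢ| = supᵢ (|Aᵢ| + 1), and by |A ∘ B| = |A| + |B| + 1 for the other connectives. Throughout, + on ordinals is the natural (Hessenberg) sum, which is commutative, associative and strictly monotone. Pure types have finite size.

## 4 The Laws of Dependent Lambek Calculus

A *distributive residuated lattice* is a distributive lattice with a monoid structure (·, 1) that has both residuals. We use Kozak's finite model property [11]: an inequality that fails in some distributive residuated lattice fails in a finite one.

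**Theorem 4.1.** *A pure type C has a closed term in Lambekᴰ if and only if 1 ≤ C holds in every distributive residuated lattice.*

*Proof.* Order linear types by the existence of a term, and identify equivalent types. The result is a distributive residuated lattice, which gives the "if" direction.

For the converse, let Q be a finite distributive residuated lattice and q a valuation in Q. We build a model of Lambekᴰ in which a map I → C forces 1 ≤ q(C).

*The model.* Let Λ be the set of functions λ : Σ\* → Q with λ(ε) ≤ 1, ordered pointwise. Multiply them by

(λ·μ)(w) = ⋁_{uv=w} λ(u)·μ(v).

The unit is 1 at ε and ⊥ elsewhere. As a product of finite distributive lattices, Λ is completely distributive. Multiplication preserves all joins, so it has residuals. Hence **Gr** × Λ is complete, cocomplete and biclosed.

Let **M** be the full subcategory of pairs (G, λ) such that λ(w) = ⊥ whenever G(w) is empty. It contains I and is closed under ⊗, products and coproducts. It is coreflective: the coreflection resets λ(w) to ⊥ wherever G(w) is empty. So **M** also has equalizers and function types, obtained by coreflecting those of **Gr** × Λ.

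Interpret non-linear types as sets, ↑A as **M**(I, A), and the universe of linear types as the set of small objects of **M**. Linear terms and their βη laws are interpreted as in [17, Appendix B], where the verification uses only this categorical structure. It remains to check inductive types and the axioms.

- *Inductive types.* A strictly positive functor acts componentwise and preserves **M**. Its initial algebra over **Gr** × Λ pairs the initial algebra in grammars with the least fixed point in Λ. The coreflection of this pair is again an algebra, so by leastness the pair already lies in **M**.
- *Distributivity.* This holds in both components.
- *σ-Disjointness.* The equalizer in question has an empty grammar. Its second component is therefore ⊥, and it is initial.
- *Read.* Interpret a literal c by its usual grammar, paired with the function that is ⊤ at c and ⊥ elsewhere. The second component of String is then 1 at ε and ⊤ elsewhere, which is the top of Λ. So String is terminal.

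*Evaluating C.* Interpret p as the terminal grammar paired with λ_p, where λ_p(ε) = ⊥ and λ_p(w) = q(p) otherwise. Every pure type then has a parse of every string. The coreflection therefore changes nothing, and the second component λ_A of A is computed in Λ. We claim that

λ_A(w) ≤ q(A) for all w, with equality when w has length at least |A|.

This is immediate for variables, & and ⊕. For A ⊗ B, every term of the join is at most q(A)·q(B), and a long enough w has a split that attains this value.

For A ⊸ B, the value at w is the meet over all u of λ_A(u) ⊸ λ_B(wu), further met with 1 when w = ε. A long u contributes exactly q(A) ⊸ q(B), which gives the inequality. When w is long, every u contributes at least that much, which gives equality.

A closed term of type C yields a map I → C in **M**. Hence 1 ≤ λ_C(ε) ≤ q(C). ∎

**Corollary 4.2.** *The law PH has no closed term in Lambekᴰ.*

*Proof.* Let H = {1, a, c₀, c₁, d₀, d₁, e}. Give H a set-valued product with unit 1 by

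a·a = {c₀, c₁},  cᵢ·a = {dᵢ},  a·cᵢ = {d₁₋ᵢ},

dᵢ·a = a·dᵢ = cᵢ·c₁₋ᵢ = {e},

with all other products of non-units empty.

Assign degrees 1, 2, 3, 4 to a, cᵢ, dᵢ, e. Products add degrees, so associativity needs checking only on triples of non-units with total degree at most 4. Both bracketings of (a, a, a) give {d₀, d₁}. Both bracketings of (cᵢ, a, a), (a, cᵢ, a) and (a, a, cᵢ) give {e}.

The subsets of H therefore form a finite distributive residuated lattice. Interpret a, c₀ and c₁ as the corresponding singletons. Then X = {a} and X·X·X·X = {e}. But Dᵢ = {dᵢ} ∩ {d₁₋ᵢ} = ∅ and cᵢ·cᵢ = ∅, so the codomain of PH is empty. ∎

## 5 Completeness for Existence of Parse Transformers

**Theorem 5.1.** *Let Σ have at least two letters. A pure type C is a law if and only if every interpretation in every extensive Lambek category admits a morphism I → C. The same holds for ω-pure types and countably extensive Lambek categories.*

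**Corollary 5.2.** *Let Σ have at least two letters. For a pure type C, the following are equivalent:*

1. *C is a law.*
2. *C has a closed term in the core.*
3. *C has a closed term in Lambekᴰ⁺.*

*Proof.* For (1) ⇒ (2), apply Theorem 5.1 to the syntactic category of the core. The implication (2) ⇒ (3) is immediate, and (3) ⇒ (1) is soundness in **Gr**. ∎

The "if" direction of Theorem 5.1 holds because **Gr** is countably extensive. For the converse, fix a suitable category and an interpretation with no morphism I → C. We construct a finite network of objects, turn it into a model made of binary relations, and turn that into languages with ε ∉ L_C.

In this section "type" means a subformula of C. We identify types with their interpretations and suppress associators and unitors.

### 5.1 Networks

A network describes several ways of reading one input at once. Its points are positions in the input, and F(x,y) is what is known about the stretch from x to y. Positions from different readings may be incomparable.

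**Definition 5.3.** A *network* consists of the following data.

1. A finite poset W of *points* and a finite list of *goals* (s, t, B), where s ≤ t and B is a type. The goal intervals [s,t] cover W. A pair x ≤ y is *live* if one goal interval contains both points.
2. An object F(x,y) for each live pair, with F(x,x) = I.
3. For each live (x,y) and x ≤ z ≤ y, a morphism δ_{xzy} : F(x,y) → F(x,z) ⊗ F(z,y). The morphisms δ_{xxy} and δ_{xyy} are identities, and for x ≤ z ≤ z′ ≤ y,

   (δ_{xzz′} ⊗ id) ∘ δ_{xz′y} = (id ⊗ δ_{zz′y}) ∘ δ_{xzy}.

   We write δ_{xzz′y} for this composite, and similarly for longer chains.
4. An ordinal *weight* wt(x,y) for each live pair, with wt(x,x) = 0 and wt(x,z) + wt(z,y) ≤ wt(x,y).
5. Finitely many *claims* (x, y, A, φ), where x < y is live, |A| ≤ wt(x,y), and φ : F(x,y) → A. We call φ the *label* of the claim.

For φ : F(x,y) → (A ⊸ B) and α : F(y,z) → A with (x,z) live, write

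φ·α = ev ∘ (φ ⊗ α) ∘ δ_{xyz} : F(x,z) → B.

We need three operations on networks. The first supplies an argument for a function type.

**Construction 5.4 (Extension).** Given a live pair (x,y) and a type A ⊸ B, add a maximal point z lying above exactly the old points ≤ y. Add the goal (x, z, B). For x ≤ x′ ≤ x″ ≤ y put

F(x′,z) = F(x′,y) ⊗ A,  wt(x′,z) = wt(x′,y) + |A|,  δ_{x′x″z} = δ_{x′x″y} ⊗ id.

Add the claim (y, z, A, id). The laws for chains ending at z follow from those for chains ending at y.

The second operation names the position at which a concatenation divides.

**Construction 5.5 (Insertion).** Given a claim (a, b, A ⊗ B, φ), add a point m, with x < m iff x ≤ a, and m < y iff b ≤ y. On the new live pairs put

F(x,m) = F(x,a) ⊗ A,  wt(x,m) = wt(x,a) + |A|,

F(m,y) = B ⊗ F(b,y),  wt(m,y) = |B| + wt(b,y).

For old points x, z, y put

δ_{xzm} = δ_{xza} ⊗ id,  δ_{mzy} = id ⊗ δ_{bzy},  δ_{xmy} = (id ⊗ φ ⊗ id) ∘ δ_{xaby}.

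Add the claims (a, m, A, id) and (m, b, B, id). The result is a network in which δ_{amb} = φ.

*Proof.* The order on old points is unchanged because a < b. Coassociativity needs checking only on strict chains of four points that contain m.

If m is an end of the chain, the law is an old one tensored with A or B. Otherwise, replace m in the chain by a, b. Both sides then equal the old δ for this chain of five points, followed by φ on the factor F(a,b).

The weight inequalities follow from the old ones and |A| + |B| ≤ wt(a,b). ∎

The third operation is the only place in this section where extensivity is used. It records the outcome of a test in every reading that contains the tested stretch.

**Construction 5.6 (Splitting).** Given a claim (a, b, ⨁ᵢ Aᵢ, φ), call a live pair (x,y) *covering* if x ≤ a and b ≤ y. For each i there is a network (Fᵢ, δⁱ) with the same points, goals and weights, and there are morphisms ι : Fᵢ(x,y) → F(x,y), such that:

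- On a non-covering pair, ι is the identity.
- On a covering pair, the objects Fᵢ(x,y) decompose F(x,y).
- δ ∘ ι = (ι ⊗ ι) ∘ δⁱ.

Each old claim is kept, with its label precomposed with ι. There is one new claim (a, b, Aᵢ, φᵢ), and it satisfies φ ∘ ι = σᵢ ∘ φᵢ.

*Proof.* Write S = ⨁ᵢ Aᵢ. For a covering pair, let

g_{xy} = (id ⊗ φ ⊗ id) ∘ δ_{xaby} : F(x,y) → F(x,a) ⊗ S ⊗ F(b,y).

By Lemma 3.4(2) and (1), we can decompose F(x,y) into objects Fᵢ(x,y) so that g_{xy} respects the decompositions. Since g_{ab} = φ, this also gives φᵢ.

Now let x ≤ z ≤ y. The pairs (x,z) and (z,y) cannot both be covering, because a < b. If neither is, put δⁱ = δ ∘ ι.

Suppose (x,z) is covering. Then (x,y) is covering too, and coassociativity gives

(g_{xz} ⊗ id) ∘ δ_{xzy} = (id ⊗ id ⊗ δ_{bzy}) ∘ g_{xy}.

The right side respects the decompositions, and so does g_{xz} ⊗ id. By Lemma 3.4(3), so does δ_{xzy}. Its restriction is the required morphism

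δⁱ : Fᵢ(x,y) → Fᵢ(x,z) ⊗ F(z,y).

The case where (z,y) is covering is symmetric.

Each law for δⁱ holds after composing with a tensor product of the maps ι, because it holds for δ. At most one factor of this product comes from a covering pair. The product is therefore an identity or, by Lemma 3.4(2), a coproduct injection. It is monic, so the law holds for δⁱ. ∎

### 5.2 Saturation

The following table lists the *defects* that a network may have and how each is *repaired*. Labels play no part in deciding whether there is a defect.

| Given | Missing | Repair |
|---|---|---|
| a claim of A & B on (x,y) | claims of both A and B on (x,y) | add the two projections |
| a claim of A ⊗ B on (x,y) | a point z with claims of A on (x,z) and B on (z,y) | Insertion |
| a claim of ⨁ᵢ Aᵢ on (x,y) | a claim of some Aᵢ on (x,y) | Splitting, for any one i |
| a claim φ of A ⊸ B on (x,y), a point z ≥ y with (x,z) live, and a morphism α : F(y,z) → A | a claim of B on (x,z) | add φ·α |

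The *site* of a defect is (x,y) in the first three rows and (x,z) in the last. A live interval is *saturated* if it contains the site of no defect.

Whether a defect is present depends only on the data inside its site. A repair changes the data of an existing live interval only if that interval contains the site. Extension changes no existing live interval. Hence:

> (★) A saturated interval is never changed by a later repair or extension.

**Lemma 5.7.** *There is no infinite sequence of repairs with sites in one live interval [s,t].*

*Proof.* Call the points and claims in [s,t] *items*. Give a point z the potential wt(s,z) + wt(z,t). Give a claim of A on (x,y) the potential wt(s,x) + |A| + wt(y,t). Existing weights never change, so neither do potentials.

The *trigger* of a repair is its given claim, together with the point z in the last row. We check that each item a repair creates has smaller potential than every member of its trigger.

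- For & and ⨁ this is immediate.
- For Insertion at (a,b), all three new items have potential wt(s,a) + |A| + |B| + wt(b,t), and |A| + |B| < |A ⊗ B|.
- For ⊸, the new claim has potential wt(s,x) + |B| + wt(z,t). This is below the potential of the given claim, because |B| < |A ⊸ B| and wt(z,t) ≤ wt(y,t). It is below the potential of z, because wt(s,z) ≥ wt(s,x) + wt(x,y) > wt(s,x) + |B|.

Each trigger is used at most once, so it creates finitely many items. Put the original items in generation 0, and put a created item one generation after the latest member of its trigger. By induction, every generation is finite.

Link each created item to a member of its trigger in the preceding generation. If there were infinitely many items, König's lemma would give an infinite path of links, and hence an infinite descending sequence of ordinals. Every repair creates an item, so there are finitely many repairs. ∎

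The *budget* of a goal (s, t, B) is wt(s,t) + |B|. A triple (x, y, A) is *affordable* for that goal if s ≤ x ≤ y ≤ t and wt(x,y) + |A| is at most the budget. It is *affordable* if it is so for some goal.

**Lemma 5.8.** *There is a network with a goal (o, o, C) such that:*

1. *Every goal interval is saturated.*
2. *No goal (s, t, B) admits a morphism F(s,t) → B.*
3. *If (x, y, A ⊸ B) is affordable and there is no morphism F(x,y) → (A ⊸ B), then for some z there are a claim of A on (y,z) and a goal (x, z, B).*

*Proof.* Begin with one point o, no claims, and the goal (o, o, C). Conditions 1 and 2 hold.

Process each goal in turn. For every triple as in condition 3 that is affordable for this goal, apply Extension. The new goal (x, z, B) satisfies condition 2, since a morphism F(x,y) ⊗ A → B could be curried.

Immediately repair defects in [x,z] until it is saturated, which happens by Lemma 5.7. At each Splitting, the pair (x,z) is covering, so F(x,z) = ⨁ᵢ Fᵢ(x,z). Some summand has no morphism to B, and we choose that i. Earlier goals are unaffected, by (★).

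Each goal produces finitely many new goals, since its interval is finite and there are finitely many function types. Each new goal has budget wt(x,y) + |A| + |B|, which is strictly below that of its parent. By König's lemma the process ends. ∎

### 5.3 From Networks to Relations

Take the network of Lemma 5.8. Enlarge W to a finite poset V by adding the following points and taking the order they generate:

- for each pair x < y in W that is not live, one new point between x and y;
- for each x in W, two new points above x and two new points below x.

The order on W is unchanged. Call a pair x ≤ y in V *dead* if it is not a live pair of W. In particular, (z,z) is dead for every new point z. We have three properties.

**(P1)** If (x,y) is live and x ≤ z ≤ y, then (x,z) and (z,y) are live. Indeed z must lie in W, since otherwise [x,y] would contain a non-live pair of W.

**(P2)** If (x,y) is dead, then (x,z) and (z,y) are dead for some z. Take an endpoint if one is new, and the added middle point otherwise.

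**(P3)** For every y there is a dead pair (y,z). Given x ≰ y, we can also arrange x ≰ z. If y is new, take z = y. Otherwise take one of the two points added above y that is different from x. The mirror statement also holds.

Define relations R_A ⊆ V × V as follows. The relation R_p consists of the dead pairs and the pairs carrying a claim of p. Read ⊗, &, ⨁ as composition, intersection and union. Put (x,y) in R_{A⊸B} when (y,z) ∈ R_A implies (x,z) ∈ R_B for all z.

**Lemma 5.9.** *For every type A:*

- (a) *If (x,y) ∈ R_A, then x ≤ y.*
- (b) *Every dead pair lies in R_A.*
- (c) *Every pair carrying a claim of A lies in R_A.*
- (d) *If (x, y, A) is affordable and (x,y) ∈ R_A, then there is a morphism F(x,y) → A.*

*Proof.* We use simultaneous induction on the type. Variables are immediate. For & and ⨁, part (c) is saturation and part (d) uses pairing or an injection. Part (b) for ⨁ uses that the sum is nonempty.

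*Case A ⊗ B.* Part (a) is transitivity, (b) is (P2), and (c) is saturation. For (d), let z witness the composition. By (a) and (P1), z is a point of W in [x,y]. The triples (x, z, A) and (z, y, B) are affordable. Tensor the two resulting morphisms and precompose with δ_{xzy}.

*Case A ⊸ B.*

(a) If x ≰ y, choose z by (P3). Then (y,z) ∈ R_A by (b), while (x,z) ∉ R_B by (a).

(b) Let (x,y) be dead and (y,z) ∈ R_A. Then y ≤ z, so (x,z) is dead by (P1). Hence (x,z) ∈ R_B.

(c) Let (x,y) carry a claim of A ⊸ B, and let (y,z) ∈ R_A, so that y ≤ z. If (x,z) is dead, it lies in R_B. Otherwise it lies in some goal interval, and

wt(y,z) + |A| ≤ wt(y,z) + wt(x,y) ≤ wt(x,z).

So (y, z, A) is affordable, and (d) gives a morphism F(y,z) → A. Saturation gives a claim of B on (x,z), whence (x,z) ∈ R_B.

(d) Suppose there is no morphism, and take z from Lemma 5.8(3). By (c), (y,z) ∈ R_A, so (x,z) ∈ R_B. The goal (x, z, B) is affordable for itself, so (d) gives a morphism F(x,z) → B. This contradicts Lemma 5.8(2). ∎

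By (d), we have (o,o) ∉ R_C. By (b) and (P3), every point has both a successor and a predecessor in every R_A.

### 5.4 From Relations to Strings

Since Σ has at least two letters, there are k ≥ 1 and a surjection Σᵏ → V × V. Call the strings of length k *blocks*, and let T = (Σᵏ)\*.

Define a monoid homomorphism h from T to relations on V by sending a block with value (x,y) to {(x,y)}. Thus h(ε) is the identity. For w ≠ ε, the relation h(w) is a single pair if consecutive blocks fit together, and is empty otherwise. Put

P_A = { w ∈ T | h(w) ⊆ R_A },

and assign L_p = P_p to each variable.

A *tour* is a string in T whose blocks take every value in V × V. For r ≥ 1, a string is *r-rich* if it is a concatenation of r tours. Richness is preserved by lowering r and by attaching strings of T on either side. For any y, z and r, a long enough walk from y to z gives an r-rich string u with h(u) = {(y,z)}.

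**Lemma 5.10.** *For every type A we have L_A ⊆ P_A, and there is an r_A such that every r_A-rich string in P_A lies in L_A.*

*Proof.* We use induction on the type. Variables and & are immediate.

*Case ⨁ᵢ Aᵢ.* The inclusion is immediate. Since V is finite, finitely many of the relations R_{Aᵢ} already cover their union. Take the largest of the corresponding bounds. A rich string w has at most one pair in h(w), so if it lies in P_{⨁Aᵢ} then it lies in one of these P_{Aᵢ}.

*Case A ⊸ B.* Let w ∈ L_{A⊸B}. For each (y,z) ∈ R_A, choose an r_A-rich u with h(u) = {(y,z)}. Then u ∈ L_A, so wu ∈ L_B ⊆ P_B.

As R_A is nonempty, this shows that w ∈ T. It also shows that (x,y) ∈ h(w) and (y,z) ∈ R_A imply (x,z) ∈ R_B. Hence w ∈ P_{A⊸B}.

Conversely, let w ∈ P_{A⊸B} be r_B-rich. For u ∈ L_A ⊆ P_A, the string wu is r_B-rich and lies in P_B, hence in L_B.

*Case A ⊗ B.* The inclusion holds because h is a homomorphism. Take r_{A⊗B} = r_A + r_B + 3. A string w ∈ P_{A⊗B} of that richness can be written

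w = w₁ t₁ t₂ t₃ w₂,

where w₁ is r_A-rich, w₂ is r_B-rich and each tⱼ is a tour. Let x be the source of its first block and y the target of its last. It suffices to cut w within t₁t₂t₃ into a string of P_A and a string of P_B.

If h(w) = {(x,y)}, choose z with (x,z) ∈ R_A and (z,y) ∈ R_B. Cut t₁ just after a block of value (z,z).

If h(w) is empty, then two consecutive blocks fail to fit. So h(t₂t₃w₂) or h(w₁t₁t₂) is empty.

- In the first case, choose z with (x,z) ∈ R_A, and cut t₁ just after a block of value (z,z). The left part has image contained in {(x,z)}, and the right part has empty image.
- In the second case, choose z with (z,y) ∈ R_B, and cut t₃ just before a block of value (z,z). The argument is symmetric. ∎

*Proof of Theorem 5.1.* We have (o,o) ∈ h(ε) and (o,o) ∉ R_C, so ε ∉ P_C. By Lemma 5.10, ε ∉ L_C. Hence C is not a law. ∎

### 5.5 Constants

Theorem 5.1 becomes false if any one of I, ⊤ and 0 is allowed in C.

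The type (I & p) ⊸ p ⊗ p is a law. It is uninhabited in the topos of nominal sets with the separated product [16], when p is the set of names. There I is terminal, and no equivariant map sends a name to a pair of distinct names.

The type

( ((⊤ ⊸ p) ⊗ r) & ((⊤ ⊸ q) ⊗ r) ) ⊸ (p & q) ⊗ r

is a law, because of any two prefixes of a string, one extends the other. It is uninhabited in ℕ²-indexed sets with the convolution product. Let p be supported on {(m,n) | m ≥ 1}, q on {(m,n) | n ≥ 1}, and r on {(1,0), (0,1)}. At (1,1) the domain is nonempty and the codomain is empty.

Since 0 ⊸ p is isomorphic to ⊤, the same example applies to 0.

## 6 Completeness for Equality of Parse Transformers

**Theorem 6.1.** *Let C be a pure type. There is one interpretation of its variables as grammars under which two closed core terms of type C have the same denotation if and only if they are equal in the core. Up to this equality, C has only finitely many closed core terms.*

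The terms may pass through arbitrary core types, including constants and equalizers. We use networks over the syntactic category of the core. This time we follow both branches of every Splitting and keep track of labels. All weights are natural numbers.

### 6.1 Normal Morphisms

Regard a live interval K = [s,t] as a network in its own right, with weight wt(K) = wt(s,t). Write K·A for the new goal interval obtained by applying Extension to (s,t) with argument type A.

We define a finite set N(K,A) of *normal* morphisms F(s,t) → A, and a finite family Sat(K) of saturated intervals. The normal morphisms are as follows.

- N(K,p) consists of the labels of claims of p on (s,t).
- N(K, A & B) consists of pairs of normal morphisms.
- N(K, A ⊕ B) consists of injections of normal morphisms.
- N(K, A ⊗ B) consists of the morphisms (α ⊗ β) ∘ δ_{szt}, with α ∈ N([s,z], A) and β ∈ N([z,t], B).
- N(K, A ⊸ B) consists of the morphisms whose uncurrying restricts, on every K′ ∈ Sat(K·A), to an element of N(K′, B).

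In this section, a claim with label φ has a *defect* unless it meets the appropriate condition below.

- For A & B, there are claims labelled π₁φ and π₂φ on the same pair.
- For A ⊗ B on (x,y), there are claims φ₁ of A on some (x,z) and φ₂ of B on (z,y) with φ = (φ₁ ⊗ φ₂) ∘ δ_{xzy}.
- For A₀ ⊕ A₁, there is a claim φ′ of some Aᵢ on the same pair with φ = σᵢφ′.
- For A ⊸ B on (x,y), there is a claim φ·α of B on (x,z) whenever y ≤ z, the pair (x,z) is live, and α ∈ N([y,z], A).

Sites and repairs are as before. To obtain Sat(K), repair defects one at a time, following both branches at each Splitting, and collect the saturated leaves. All choices are fixed once for each K, up to renaming of points. Thus N depends only on the data inside an interval, and (★) still holds.

**Lemma 6.2.** *These definitions are well founded, and N(K,A) and Sat(K) are finite. The objects F(s,t) of the members of Sat(K) decompose the object F(s,t) of K.*

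*Proof.* By induction on n, we treat N(K,A) when wt(K) + |A| ≤ n, and we show that all repair sequences on K terminate when wt(K) ≤ n. The clauses for N refer only to smaller n. So does the condition for ⊸, because wt(y,z) + |A| < wt(x,z).

The proof of Lemma 5.7 gives termination once we know that each trigger is used only finitely often. The equations between labels survive Insertion, and they survive Splitting because δ ∘ ι = (ι ⊗ ι) ∘ δⁱ. So a trigger for &, ⊗ or ⊕ is used at most once.

A trigger for ⊸ consists of a claim on (x,y) and a point z. The interval [y,z] has smaller weight than K, and each repair that changes it restricts to a repair of [y,z]. By induction it changes only finitely often. Between two changes, N([y,z], A) is a fixed finite set, and each of its elements causes at most one repair for this trigger.

The binary tree of repairs thus has no infinite branch, so it is finite. Its leaves decompose F(s,t) by Construction 5.6.

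Finally, a morphism into A ⊸ B is determined by the restrictions of its uncurrying to the members of Sat(K·A). So N(K, A ⊸ B) is finite. The other sets N(K,A) are clearly finite. ∎

Now build a network as in Lemma 5.8, starting from the goal (o, o, C), with one change. For *every* triple (x, y, A ⊸ B) affordable for the current goal, and *every* K′ ∈ Sat([x,y]·A), apply Extension and replay the repairs that lead to K′.

By (★), earlier goal intervals are unchanged. The construction branches finitely and budgets decrease, so it ends. We obtain a finite network whose goal intervals are all saturated.

### 6.2 A Logical Relation

Let the network have n points, and identify them arbitrarily with the integers modulo n. A *path* is a triple (x, w, y) such that (x,y) is live and y ≡ x + length(w) modulo n. The string and either endpoint determine the other endpoint.

Interpret every variable as the constant grammar whose set of parses, at each string, is the set of all claims together with one spare element. Every pure type then has a parse of every string.

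For each core type A and path (x, w, y), we define a relation d ∼ α between parses d ∈ ⟦A⟧(w) and morphisms α : F(x,y) → A.

- At p, d ∼ α when d is the claim (x, y, p, α).
- At I, the unique parse is related to id on paths (x, ε, x).
- At ⊤ everything is related, and at 0 nothing is.
- At A & B, the components are related. At an equalizer, the images in the ambient type are related.
- At a sum, σᵢd ∼ σᵢα when d ∼ α.
- At A ⊗ B, (u, v, a, b) ∼ (α ⊗ β) ∘ δ_{xzy} when a ∼ α on a path (x, u, z) and b ∼ β on a path (z, v, y).
- At A ⊸ B, d ∼ φ when, for every path (y, u, z) with (x,z) live, a ∼ α on that path implies d(u,a) ∼ φ·α on (x, wu, z).

**Lemma 6.3.** *For every core term Δ ⊢ e : A, with Δ read as a tensor product, d ∼ α implies ⟦e⟧d ∼ e ∘ α.*

*Proof.* We use induction on the term. Rebracketing a context preserves the relation, because δ is coassociative and counital and subintervals of live intervals are live. The introduction and elimination rules then follow from the clauses above and the βη laws. For example, in the case of abstraction, related d, α and related a, α′ give the related context pair (d, a) ∼ (α ⊗ α′) ∘ δ, to which the hypothesis for the body applies.

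The maps supplied by σ-Disjointness and by Extensivity for the empty sum have empty grammars as domains, so there is nothing to check.

It remains to treat the inverse κ of ⨁ᵢ fib f i → A. Let d ∼ α. By induction ⟦f⟧d ∼ f ∘ α, so ⟦f⟧d = σᵢb and f ∘ α = σᵢβ for some i and b ∼ β. Then ⟦κ⟧d = σᵢ(d, b) and κ ∘ α = σᵢ⟨α, β⟩, and these are related. ∎

**Lemma 6.4.** *Let A be a subformula of C and (x, w, y) a path.*

1. *If (x, y, A, φ) is a claim and w has length at least n·|A|, then d ∼ φ for some d ∈ ⟦A⟧(w).*
2. *If (x, y, A) is affordable, then each d ∈ ⟦A⟧(w) is related to at most one morphism, and that morphism lies in N([x,y], A).*

*Proof.* We use simultaneous induction on A. The cases of variables, & and ⊕ follow directly from saturation and the definitions.

*Case A ⊗ B.* For (1), saturation gives a point z and claims φ₁, φ₂ with φ = (φ₁ ⊗ φ₂) ∘ δ_{xzy}. Write w = uv, where the length of u is congruent to z − x and lies between n·|A| and n·|A| + n − 1. Then v has length at least n·|B|, and the induction hypothesis applies to both parts.

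For (2), the parse d specifies its split of w, and the split determines z. Both halves are affordable, so the induction hypothesis applies.

*Case A ⊸ B.* For (1), we define d(u,a) for each u and each a ∈ ⟦A⟧(u). Let z = y + length(u).

Suppose (y, u, z) is a path, (x,z) is live, and a ∼ α for some α. As in Lemma 5.9(c), the triple (y, z, A) is affordable. By (2), α is unique and normal. Saturation gives a claim labelled φ·α, and (1) for B gives a related parse of wu. Let d(u,a) be that parse. In every other case, let d(u,a) be any element of ⟦B⟧(wu). Then d ∼ φ.

For (2), take K′ ∈ Sat([x,y]·A), and let [x,z] be its copy in the network. The claim of A on (y,z) created by Extension now has some label γ. By (1), there are a path (y, u, z) and a parse a ∼ γ on it.

If d ∼ φ, then d(u,a) ∼ φ·γ. By (2) for the goal (x, z, B), the morphism φ·γ is normal and is determined by d.

Immediately after Extension, both γ and δ_{xyz} were identities, so φ·γ was the uncurrying of φ. Later repairs left [x,y] unchanged, and each Splitting commutes with δ. Hence φ·γ is now the restriction of that uncurrying to K′. This holds for every K′, so φ is normal. By Lemma 6.2 these restrictions determine φ. ∎

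*Proof of Theorem 6.1.* Equal terms have equal denotations, by soundness. Conversely, let e be a closed core term of type C. Lemma 6.3 gives ⟦e⟧ ∼ e on the path (o, ε, o), and the triple (o, o, C) is affordable. By Lemma 6.4(2), the denotation ⟦e⟧ determines e up to equality, and e lies in the finite set N([o,o], C). ∎

## 7 Related and Future Work

### 7.1 Related Work

**Language Models.** The calculus Lambekᴰ, its grammar semantics and its soundness theorem are due to Schaefer et al. [17]. Buszkowski [5] proved language completeness for the two residuals with intersection. Pentus [15] proved it for the two residuals with concatenation. Our proof uses neither theorem.

Ono and Komori [14] observed that distributivity is not derivable from the standard additive rules. Kanovich, Kuznetsov and Scedrov [10] showed that union causes incompleteness even without intersection. Wurm [18] and Kuznetsov [13] obtain completeness with both additives by passing to languages closed under a closure operator. Corollary 4.2 shows that adding distributivity does not suffice for ordinary languages, and Corollary 5.2 shows that extensivity does.

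**Relational Models.** Adding points one at a time, to witness products and refute residuals, is the method of Andréka and Mikulás [2], developed further by Kuznetsov [12]. Their edges carry formulas or sets of formulas, related by entailment. Ours carry objects related by coassociative morphisms, and Splitting depends on that equation between morphisms. Andréka, Mikulás and Németi [3] compare languages with relations in signatures without residuals.

**Extensive Categories.** The distinction between distributive and extensive categories is developed by Carboni, Lack and Walters [6]. The model in Section 4 pairs an extensive category with a distributive lattice. It was suggested by the embedding theorem of Cockett and Lack [7], which places every distributive category inside a product of this kind.

**Equality of Terms.** Friedman [9] proved βη-equality complete for sets using a logical relation with the syntax, and Dougherty and Subrahmanyam [8] extended his result to sums. Lemma 6.4 follows Friedman's pattern, and its two halves correspond to reflection and reification in normalization by evaluation [4]. Deciding tests before forming a normal term has a precedent in the work of Altenkirch, Dybjer, Hofmann and Scott [1]. In our setting, the networks keep overlapping tests compatible with a non-commutative tensor.

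### 7.2 Future Work

**Inductive Types.** For inductive types, Theorem 5.1 is a statement about countably extensive models. It cannot become completeness of an effective calculus, since inclusion of ε-free context-free languages is not recursively enumerable. It would be useful to find large classes of inductive laws that already have terms in Lambekᴰ⁺.

**Constants.** Section 5.5 exhibits two principles beyond extensivity: parses of the empty string can be copied, and prefixes of a string are comparable. We do not know how much of the theory of constants follows from adding them.

**Implementation.** Axiom 3.2 holds pointwise in the grammar semantics, so it should be easy to add to the Agda embedding of [17]. Mechanizing the normal forms of Section 6 could then provide automation for constructing and comparing parse transformers of pure type.
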